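# Swap Dynamics in Housing Markets: A Characterization of the Efficient Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers housing markets with strict preferences in which agents trade only through mutually improving swaps. Such dynamics are known to end in a Pareto-optimal allocation on the single-peaked and single-dipped domains. We characterize all the domains with this property, which answers a question of Beynier, Maudet, Rey and Shams. The characterization uses one explicit configuration $W_k$ for each $k\ge 3$: swaps guarantee Pareto-optimality if and only if every copy of these configurations comes with an additional resource, which we call a mediator. When every resource is the top of some order of the domain, the condition reduces to the absence of $W_3$ and $W_4$. On arbitrary domains, the absence of these two configurations is equivalent to the outcome of Top Trading Cycle always being reachable by swaps. A connected domain guarantees Pareto-optimality exactly when it is a Condorcet domain. Finally, we show that the general characterization cannot be restricted to bounded $k$.

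## 1 Introduction

This paper is concerned with the reallocation of indivisible resources in a *housing market* (Shapley and Scarf, 1974), where every agent owns one resource and must end up with one. The Top Trading Cycle algorithm (TTC) finds a Pareto-optimal allocation, but it may ask many agents to trade simultaneously. *Swap dynamics* need much less coordination: two agents exchange their resources whenever both gain, until no such pair is left. Their drawback is that they can stop while a longer improving cycle is still available.

Whether this happens depends on the *domain*, that is, the set of rankings that the agents may have. Call a domain *swap-efficient* if, whenever preferences are drawn from it, every allocation with no improving swap is Pareto-optimal. The main theorem of Beynier, Maudet, Rey and Shams (2021) states that the single-peaked domain is swap-efficient. They also prove that no strictly larger domain is, and observe that other swap-efficient domains exist. They leave open the problem of identifying all of them.

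**Contributions.** We solve this problem for strict preferences. The obstructions are *rings*: cyclic sequences of resources $z_1,\dots,z_k$, with $k\geq 3$, such that for each $i$ some order of the domain ranks $z_i$ first and $z_{i+1}$ second among them. A ring can be harmless, because other resources may act as a means of exchange. We determine exactly when this is so.

- An arbitrary domain is swap-efficient if and only if every ring has a *mediator*. It is enough to check one explicit configuration $W_k$ for each length $k$ (Theorem 1).
- On an arbitrary domain, the outcome of TTC is always reachable by swaps if and only if the domain avoids
$$W_3=\{abc,\ bca,\ cab\}\quad\text{and}\quad W_4=\{abdc,\ bcad,\ cdba,\ dacb\}.$$
This condition implies swap-efficiency, and is equivalent to it when every resource is the top of some order (Theorem 2). It holds on all peak-pit domains, including the single-peaked, single-dipped and single-crossing ones, and on all group-separable domains.
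- A connected domain is swap-efficient if and only if it is a Condorcet domain. It is maximal for one property if and only if it is maximal for the other (Theorem 3).
- Every length is needed in Theorem 1. For each $k\ge3$, there is a domain that is not swap-efficient although all its rings of length other than $k$ have a mediator (Theorem 4).

**Outline of the paper.** Section 2 discusses earlier work and Section 3 sets up the model. Rings and mediators are introduced in Section 4. Section 5 proves the characterizations, and Section 6 shows that long rings cannot be ignored. Section 7 concludes.

## 2 Related works

Swap dynamics in housing markets were studied by Damamme et al. (2015), who showed that they converge to Pareto-optimal allocations under single-peaked preferences. Beynier et al. (2021) give this result together with the maximality of the domain and the reachability of the TTC outcome. Their proof takes a shortest improving cycle, which is a ring in our terminology. We borrow this starting point, as well as their way of deducing the reachability of TTC from efficiency in submarkets. Mandal (2025) establishes efficiency and maximality for both the single-peaked and the single-dipped domain. These are the closest results to ours, and they are special cases of Corollary 1 and Theorem 3.

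Brandt and Wilczynski (2024) study the complexity of convergence from a given initial allocation. Ekici (2024) and Demeulemeester and Klaus (2025) show that the absence of improving swaps can replace Pareto-optimality for *rules* that satisfy further axioms. Goel and Tamura (2026) characterize the domains on which Ekici's axioms single out TTC. Their condition also concerns the first two positions within subsets of resources. It answers a different question: the unrestricted domain satisfies it, but is not swap-efficient with three or more resources.

Condorcet domains go back to the value restriction of Sen (1966). They include the group-separable domains of Inada (1964) and the peak-pit domains (Fishburn, 1997; Danilov et al., 2012). The relation between connected and peak-pit domains is studied by Li (2025). Ballester and Haeringer (2011) describe single-peaked and group-separable profiles by forbidden configurations, and Theorem 2 is in the same spirit. The closure operator used below is that of the convex geometry generated by a family of linear orders (Edelman and Jamison, 1985).

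## 3 Preliminaries

### 3.1 The model

There are $n$ agents and a set $\mathcal R$ of $n$ resources. A *domain* $D$ is a nonempty set of linear orders over $\mathcal R$. Orders are written as words, best resource first. An *instance over $D$* gives each agent an order of $D$ and a distinct initial resource. Several agents may have the same order.

The names of the agents rarely matter, so we use the following description. A *state* on a nonempty set $X\subseteq\mathcal R$ is a map $f:X\to D$, where the *label* $f(x)$ is the order of the agent holding $x$. We say that $x$ *envies* $y\in X$ if $f(x)$ ranks $y$ above $x$. This defines a directed graph on $X$, whose cycles are the improving deals. A state is *swap-stable* if it has no cycle of length two. Since preferences are strict, it is *Pareto-optimal* if and only if it has no cycle at all.

**Definition 1.** A *deadlock* is a state that is swap-stable but not Pareto-optimal. A domain is *swap-efficient* if it has no deadlock on $\mathcal R$.

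Every sequence of improving swaps is finite, and any allocation can be the initial one. Hence $D$ is swap-efficient exactly when, in every instance over $D$, every maximal sequence of improving swaps ends in a Pareto-optimal allocation.

In TTC, each remaining agent points to the holder of her favourite remaining resource. The agents on a cycle, possibly of length one, receive their favourite remaining resources and leave, and the process is repeated. The outcome does not depend on the order in which cycles are selected.

### 3.2 Preference domains

We say that $D$ *contains* a set of orders if, up to renaming, they all occur in the restriction of $D$ to some subset of resources. A domain is:

- a *Condorcet domain* if it does not contain $\{abc,bca,cab\}$;
- *peak-pit* if in every triple of resources, some resource is never first or some resource is never last;
- *single-crossing* if its orders can be listed so that each pairwise comparison changes at most once;
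- *group-separable* if every set of at least two resources splits into two nonempty parts such that each order ranks one of the parts entirely above the other;
- *minimally rich* if every resource is the top of some order;
- *connected* if any two of its orders are joined by a sequence of orders of the domain, each obtained from the previous one by exchanging two adjacent resources.

On three resources, exchanges of adjacent resources form the hexagon
$$abc\;-\;bac\;-\;bca\;-\;cba\;-\;cab\;-\;acb\;-\;abc. \tag{1}$$

**Observation 1.** Single-peaked, single-dipped and single-crossing domains are peak-pit.

Indeed, the middle resource of a triple along the axis is never last in the first case, and never first in the second. In the third case, the orders induced on a triple lie on a shortest path of (1), hence among four consecutive vertices. Any four consecutive vertices form a peak-pit domain.

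## 4 Rings and mediators

This section introduces the two ingredients of the characterization.

### 4.1 Closed sets

For a nonempty set $Z\subseteq\mathcal R$, let
$$\mathrm{cl}(Z)=\{y\in\mathcal R:\ \text{no order of } D \text{ ranks } y \text{ strictly above every element of } Z\}.$$
A nonempty set $X$ is *closed* if $\mathrm{cl}(X)=X$. In particular, $\mathcal R$ is closed. A *peak* of $X$ is a resource that some order of $D$ ranks first within $X$. The next facts follow directly from the definition.

**Observation 2.**

1. We have $Z\subseteq\mathrm{cl}(Z)$, and each order of $D$ has the same top in $Z$ and in $\mathrm{cl}(Z)$. Hence $\mathrm{cl}(Z)$ is closed.
2. If $Z\subseteq X$ and $X$ is closed, then $\mathrm{cl}(Z)\subseteq X$.
3. If $X$ is closed, $|X|\geq2$ and $z$ is a peak of $X$, then $X\setminus\{z\}$ is closed.

Resources outside a closed set can be kept out of all trades.

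**Lemma 1.** *Every state on a closed set $X$ extends to a state on $\mathcal R$ in which the resources outside $X$ envy no resource of $X$ and lie on no cycle. In particular, a deadlock on $X$ extends to a deadlock on $\mathcal R$.*

*Proof.* Number the orders of $D$. Label each $y\notin X$ with the first order that ranks $y$ above all of $X$. If $y$ envies $y'$, this order also ranks $y'$ above all of $X$. Thus $y'\notin X$, and either $y'$ has an earlier label than $y$, or it has the same label and is ranked higher by it. No cycle can therefore pass through $y$. ∎

### 4.2 Rings

Indices in a ring are taken modulo its length.

**Definition 2.** A *ring* of length $k\ge3$ consists of distinct resources $z_1,\dots,z_k$ and orders $P_1,\dots,P_k\in D$ such that, within $Z=\{z_1,\dots,z_k\}$, the order $P_i$ ranks $z_i$ first and $z_{i+1}$ second.

The *gap* $G_i$ is the set of resources that $P_i$ ranks strictly between $z_i$ and $z_{i+1}$. A *mediator* of the ring is a resource of $\mathrm{cl}(Z)$ that belongs to at least two of the $k$ gaps.

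The orders of a ring are distinct, and its gaps do not meet $Z$.

**Definition 3.** A ring is *twisted* if, for every $i$, the restriction of $P_i$ to $Z$ is
$$z_i\ z_{i+1}\ z_{i-1}\ z_{i-2}\ \cdots\ z_{i+2}.$$
We denote this set of $k$ orders on $k$ resources by $W_k$.

For $k=3$ and $k=4$, these are the configurations displayed in the introduction.

**Example 1.** Let $D=\{axbc,\ bxca,\ cxab\}$. The resources $a,b,c$ form a twisted ring whose three gaps equal $\{x\}$. No order ranks $x$ first, so $x$ is a mediator. Label $b,c,a$ with the three orders respectively. Their holders cannot swap with each other. However, whichever order the holder of $x$ has, she can trade $x$ for her top resource.

Now add the order $xabc$ to $D$. Then $x$ is no longer a mediator, and labelling $x$ with the new order produces a deadlock.

The next lemma turns a ring into a deadlock. It requires an assumption on only two gaps, which will be important later.

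**Lemma 2.** *If two consecutive gaps of a ring on $Z$ have no common element in $\mathrm{cl}(Z)$, then there is a deadlock on $\mathrm{cl}(Z)$.*

*Proof.* Let $X=\mathrm{cl}(Z)$, and rotate the indices so that $G_k\cap G_1\cap X=\emptyset$. By Observation 2, the top of $P_i$ in $X$ is $z_i$.

Label $z_1$ with $P_k$. Label the other resources in $k$ stages. At stage $i<k$, give the label $P_i$ to all unlabelled resources of $(G_i\cap X)\cup\{z_{i+1}\}$. At stage $k$, give the label $P_k$ to all remaining resources of $X$. Each $z_{i+1}$ has label $P_i$ and envies $z_i$, so the state has a cycle.

A resource labelled at stage $i<k$ envies only resources of $G_i\cup\{z_i\}$. Each of these is $z_1$ or is labelled no later than stage $i$. Hence no arc between resources other than $z_1$ leads to a later stage. Arcs within a stage go upwards in a single order. Every cycle therefore passes through $z_1$.

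It remains to check that $z_1$ lies on no cycle of length two. It envies exactly $z_k$ and the resources of $G_k\cap X$. Let $y$ be one of these. Since $k\ge3$ and $G_k\cap G_1\cap X=\emptyset$, the resource $y$ is not labelled at stage $1$. If it is labelled at a stage $i$ with $1<i<k$, it does not envy $z_1$, because $z_1\notin G_i\cup\{z_i\}$. If it is labelled at stage $k$, it does not envy $z_1$ either, because $P_k$ ranks $y$ above $z_1$. ∎

We will also use the following fact.

**Observation 3.** Consider a ring on $Z$ and a set $K\subsetneq Z$. If the elements of $K$ are consecutive in the restriction to $Z$ of every order of the ring, then $|K|\le1$.

Indeed, if $K$ is nonempty, there is an $i$ with $z_i\in K$ and $z_{i+1}\notin K$. These are the first two elements of $Z$ in $P_i$, so $K=\{z_i\}$.

## 5 Properties of swap dynamics

We first treat Pareto-optimality on arbitrary domains. We then turn to the reachability of TTC, and finally to maximality.

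### 5.1 Pareto-optimality on arbitrary domains

**Theorem 1.** *For every domain $D$, the following are equivalent:*

*(a) $D$ is swap-efficient;*

*(b) every ring has a mediator;*

*(c) every twisted ring has a mediator.*

*Proof.* By Lemmas 2 and 1, a ring with no mediator yields a deadlock on $\mathcal R$. Thus (a) implies (b), which implies (c).

Suppose now that $D$ is not swap-efficient. Let $X$ be an inclusion-minimal closed set on which there is a deadlock $f$, and let $Z$ be the set of peaks of $X$. We show that $Z$ carries a twisted ring with no mediator.

*Step 1: the peaks form a ring.* For each $z\in Z$, the set $X\setminus\{z\}$ is closed and the restriction of $f$ to it is swap-stable. By minimality, this restriction has no cycle. So every cycle of $f$ contains all of $Z$.

Fix a cycle $\Gamma$. Number the peaks so that $\Gamma$ visits them in the cyclic order $z_k,z_{k-1},\dots,z_1$, and put $P_i=f(z_{i+1})$. As $z_{i+1}$ lies on $\Gamma$, it is not the top of $P_i$ in $X$. It therefore envies that top, which is another peak. In particular $k\ge2$. We claim:

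> $(*)$ If a walk of positive length leads from $z_{i+1}$ to a peak $z_j$ and has no peak in its interior, then $j=i$.

Otherwise, continue the walk along $\Gamma$ from $z_j$ to $z_{i+1}$, adding nothing if $z_j=z_{i+1}$. Since $z_i$ is the first peak after $z_{i+1}$ on $\Gamma$, the resulting closed walk avoids $z_i$. It contains a cycle that avoids $z_i$, which is impossible.

By $(*)$, the only peak that $z_{i+1}$ envies is $z_i$. Hence $P_i$ ranks $z_i$ first and $z_{i+1}$ second within $Z$. Swap-stability excludes $k=2$, so we have a ring.

*Step 2: the gaps are pairwise disjoint within $X$.* Let $y\in G_i\cap X$. Then $z_{i+1}$ envies $y$. Since $y$ is not a peak, it envies the top of $f(y)$ in $X$, which is a peak. By $(*)$, this top is $z_i$. So $y$ determines $i$. As $\mathrm{cl}(Z)\subseteq X$, the ring has no mediator.

*Step 3: the ring is twisted.* By rotating the indices, it suffices to show that $P_{k-1}$ ranks $z_{k-1},z_{k-2},\dots,z_1$ in this order. We prove by downward induction on $m\le k-1$ that $z_m$ is the top of $P_{k-1}$ within $\{z_1,\dots,z_m\}$. This holds for $m=k-1$.

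Suppose it holds for some $m\ge2$, and let $z_\ell$ be the top of $P_{k-1}$ within $\{z_1,\dots,z_{m-1}\}$. If $\ell\le m-2$, then the resources $z_\ell,\dots,z_m$ and the orders $P_\ell,\dots,P_{m-1},P_{k-1}$ form a ring. The closure of $\{z_\ell,\dots,z_m\}$ is included in the closed set $X\setminus\{z_k\}$. The first two gaps of this ring are $G_\ell$ and $G_{\ell+1}$, which have no common element in $X$ by Step 2. Lemma 2 then gives a deadlock on a closed proper subset of $X$, contradicting minimality. Thus $\ell=m-1$, which completes the induction. ∎

The three-order domain of Example 1 is therefore swap-efficient, although it is not a Condorcet domain. Its rings have length three, and $x$ is never last in a triple, so its only ring is the one on $a,b,c$. Conversely, $W_4$ is a Condorcet domain, since $a$ is never in the middle of $\{a,b,c\}$ and the other triples are symmetric. It is not swap-efficient, because its ring has empty gaps.

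### 5.2 Reachability of TTC and minimally rich domains

Swap-efficiency does not always pass to subsets of resources, as Example 1 shows. When it is required on all subsets, two configurations suffice.

**Theorem 2.** *For every domain $D$, the following are equivalent:*

*(a) $D$ contains neither $W_3$ nor $W_4$;*

*(b) there is no deadlock on any subset of $\mathcal R$;*

*(c) in every instance over $D$, the outcome of TTC can be reached from the initial allocation by improving swaps;*

*(d) $D$ has no ring.*

*These conditions imply that $D$ is swap-efficient. If $D$ is minimally rich, they are equivalent to swap-efficiency.*

*Proof.* (a) ⇒ (b). In a twisted ring of length $k\ge5$, the orders $P_2,P_k,P_4$ induce
$$z_2z_1z_4,\qquad z_1z_4z_2,\qquad z_4z_2z_1$$
on $\{z_1,z_2,z_4\}$, which is a copy of $W_3$. Under (a), no restriction of $D$ therefore has a twisted ring. Theorem 1, applied to each restriction, gives (b).

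(b) ⇒ (c). We follow the argument of Beynier et al. (2021). Consider the submarket formed by the agents of one cycle of TTC and their initial resources. TTC gives each of them her best resource in this submarket, so this is its only Pareto-optimal allocation. By (b), any maximal sequence of improving swaps within the submarket ends at this allocation. It remains to concatenate these sequences over all cycles.

(c) ⇒ (d). Suppose there is a ring on $Z$, and let $X=\mathrm{cl}(Z)$. Label each $z_{i+1}$ with $P_i$, label all of $X\setminus Z$ with one common order, and extend this state by Lemma 1. Run TTC on the resulting instance.

As long as resources outside $X$ remain, one of them envies no remaining resource, and its holder leaves with it. Once only $X$ remains, the holder of $z_{i+1}$ points to the holder of $z_i$, so the holders of $Z$ trade along a cycle. The agents left after that have identical orders and keep their resources.

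Thus TTC changes the resources of the holders of $Z$ and of nobody else. An agent who takes part in an improving swap never returns to her initial resource. A sequence of swaps reaching the TTC outcome must therefore start with a swap between two holders of $Z$. No such swap is improving, so (c) fails.

(d) ⇒ (a) holds because copies of $W_3$ and $W_4$ are rings.

Finally, (b) implies swap-efficiency. If $D$ is minimally rich, then $\mathrm{cl}(Z)=Z$ for every $Z$, so no ring has a mediator. By Theorem 1, swap-efficiency then implies (d). ∎

**Corollary 1.** *Peak-pit domains and group-separable domains satisfy the conditions of Theorem 2. In particular, so do single-peaked, single-dipped and single-crossing domains.*

*Proof.* In the restrictions of both $W_3$ and $W_4$ to $\{a,b,c\}$, each resource is sometimes first and sometimes last. A peak-pit domain thus contains neither. In a group-separable domain, the resources of a ring would split into two parts, each of size one by Observation 3. This is impossible, as a ring has at least three resources. ∎

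Swap-efficient domains can be exponentially larger than the single-peaked domain, which has $2^{n-1}$ orders.

**Example 2.** The nine orders
$$1234,\ 1243,\ 2134,\ 2143,\ 2413,\ 2431,\ 4213,\ 4231,\ 4321$$
form a peak-pit domain. Following Fishburn (1997), replace one resource of a domain by four consecutive resources, ranked in any of these nine ways. By Observation 3, a ring in the new domain either lies within the four new resources or uses at most one of them. So the operation preserves the absence of rings. For $n\equiv1 \pmod 3$, iterating it gives swap-efficient domains with $9^{(n-1)/3}\ge 2.08^{\,n-1}$ orders.

### 5.3 Connected domains and maximality

We have seen that being swap-efficient and being a Condorcet domain are independent properties in general. They coincide on connected domains. Below, maximality is with respect to inclusion among all domains over $\mathcal R$, connected or not.

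**Theorem 3.** *A connected domain is swap-efficient if and only if it is a Condorcet domain. It is a maximal swap-efficient domain if and only if it is a maximal Condorcet domain.*

*Proof.* Let $D$ be connected, and let $D'=D\cup\{P\}$, where $P$ is any linear order, possibly in $D$. We show that $D'$ is swap-efficient if and only if it is a Condorcet domain. Both properties pass to subdomains, so this proves both statements.

Suppose that $D'$ contains $W_3$. At least two of the three orders involved belong to $D$, and we may name the resources so that they induce $abc$ and $bca$. A path between them in $D$ induces a walk in the hexagon (1). This walk leaves $\{abc,acb\}$, so it uses the edge $abc-bac$ or the edge $acb-cab$. In the first case, some order of $D$ induces $abc$ and has no resource between $a$ and $b$. In the second, some order of $D$ induces $cab$ and has no resource between $c$ and $a$. Using this order in the copy of $W_3$ gives a ring with an empty gap. By Lemmas 2 and 1, $D'$ is not swap-efficient.

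Suppose now that $D'$ is a Condorcet domain. By Theorem 2, it suffices to exclude $W_4$. The four orders of $W_4$ induce $abc$, $bca$, $cba$ and $acb$ on $\{a,b,c\}$. No order of $D'$ could then induce $bac$ or $cab$, since either would complete a copy of $W_3$. Without these two vertices, the hexagon splits into $\{abc,acb\}$ and $\{bca,cba\}$. At least three of the four orders belong to $D$, so $D$ meets both parts. This contradicts connectedness. ∎

The full single-peaked domain is a connected maximal Condorcet domain (see Puppe, 2018). Reversing all orders shows that the full single-dipped domain is one too. Theorem 3 thus includes the maximality results of Beynier et al. (2021) and Mandal (2025).

Theorems 2 and 3 also give a simple test. For a minimally rich or connected domain given as a list, swap-efficiency can be decided in time $O(|D|\,n^4)$ by inspecting all sets of three or four resources.

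## 6 The length of rings

Since $W_k$ contains $W_3$ for $k\ge5$, one could hope that short rings suffice in Theorem 1 as well. This is not so, because all the short rings may have mediators while a long one has none.

**Theorem 4.** *For every $k\ge3$, there is a domain of $k$ orders over $O(k^4)$ resources that is not swap-efficient, and in which every ring of length other than $k$ has a mediator.*

### 6.1 The construction

A resource is a triple of integers $(b,r,s)$, called its *block*, *row* and *shift*. For $1\le b\le k$, the block $B_b$ consists of $e_b=(b,b,0)$ and of all triples $(b,r,s)$ with
$$1\le r<b\qquad\text{and}\qquad (b-r)(b+1)<s\le(b-r)(k+1).$$
There are $O(k^4)$ resources. Note that $B_1=\{e_1\}$ and $B_k=\{e_k\}$.

A resource is *$j$-early* if its row is at most $j$, and *$j$-late* otherwise. All resources of $B_1,\dots,B_j$ are $j$-early. For $b>j$, let $E_b^j$ and $L_b^j$ be the $j$-early and $j$-late parts of $B_b$. For $1\le j\le k$, the order $Q_j$ is defined from the list
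$$B_j,\ B_{j-1},\ \dots,\ B_1,\ E^j_{j+1},\ \dots,\ E^j_k,\ L^j_k,\ \dots,\ L^j_{j+1}$$
by three rules:

- within a block $b\le j$, sort by increasing $s+rj$, breaking ties in favour of the smaller row;
- within a block $b>j$, sort by increasing row, and within a row by decreasing shift;
- finally, move $e_{j-1}$ to the front, where $e_0=e_k$. We call it the *moved* resource of $Q_j$.

The domain is $D=\{Q_1,\dots,Q_k\}$.

For $j\in\{b,b+1\}$, the first rule puts $e_b$ first in its block, since every other resource of $B_b$ satisfies $s+rj>(b-r)(b+1)+rj\ge bj$. Consequently, the third rule does not change the order within any block, and $Q_j$ starts with $e_{j-1}e_j$.

We need two facts about blocks.

**Lemma 3.** *The restriction of $D$ to a block $B_b$ is peak-pit.*

*Proof.* Take a triple in $B_b$. Suppose first that its rows are distinct. Along the sequence $Q_b,\dots,Q_k,Q_1,\dots,Q_{b-1}$, each comparison changes at most once, in favour of the smaller row. So Observation 1 applies.

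Otherwise, let $u,v$ be in the same row, with $u$ having the smaller shift, and let $w$ be the third resource. Then $Q_j$ ranks $u$ above $v$ exactly when $j\ge b$. If $w$ has a smaller row, it is first for $j<b$, so $v$ is never first. If $w$ has a larger row, it is last for $j<b$, so $u$ is never last. If all three resources share a row, only two opposite orders occur. ∎

**Lemma 4.** *Let $\beta=(b,r,s)$ be a resource, let $1\le r'<r$, and let $b<t\le k+1$ with $(\beta,t)\ne(e_b,b+1)$. Then $h=(b,r',s+(r-r')t)$ belongs to $B_b\setminus\{e_b\}$. For $j\ge b$, the order $Q_j$ ranks $\beta$ above $h$ if and only if $j<t$.*

*Proof.* We have $(b-r)(b+1)\le s\le(b-r)(k+1)$ and $b+1\le t\le k+1$, and at least one of the two lower bounds is strict. So the shift of $h$ lies in the required range. In $Q_j$, the sorting value of $h$ minus that of $\beta$ is $(r-r')(t-j)$, and ties favour $h$. ∎

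### 6.2 Proof of Theorem 4

The resources $e_1,\dots,e_k$ form a ring with empty gaps, so $D$ is not swap-efficient. Consider any ring on a set $Z\ne\{e_1,\dots,e_k\}$. We show that it has a mediator. We call the pair $(z_i,z_{i+1})$ a *step* of the ring, and say that it *uses* the order $P_i$.

By Lemma 3 and Corollary 1, $Z$ meets at least two blocks. Let $c>b$ be the two largest indices of blocks that meet $Z$. The elements of $Z\cap B_c$ are consecutive in the restriction of every $Q_j$ to $Z$. By Observation 3, $Z\cap B_c$ consists of a single resource $\gamma$.

Let $(x,\gamma)$ and $(\gamma,\beta)$ be the steps at $\gamma$, and let them use $Q_j$ and $Q_\ell$ respectively. We have $x\ne\beta$. Since $Q_j$ does not rank $\gamma$ first in $Z$, either $j<c$, or $j=c$ and $x=e_{c-1}$.

*Claim 1: $j<c$, and $\mathrm{row}(x)\le j<\mathrm{row}(\beta)$.*

Suppose that the ring has a step $(e_m,v)$ with $v\in B_{m+1}$. The order used by the previous step ranks $e_m$ second in $Z$ and above $v$. Only $Q_m$ and $Q_{m+1}$ rank $e_m$ above $v$, and $Q_{m+1}$ ranks $e_m$ first. So the previous step uses $Q_m$, and it is $(e_{m-1},e_m)$.

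If $x=e_{c-1}$, applying this for $m=c-1,\dots,1$ shows that the ring has the steps $(e_k,e_1),\dots,(e_{c-1},\gamma)$. Then $c=k$, $\gamma=e_k$ and $Z=\{e_1,\dots,e_k\}$, which we excluded. Hence $j<c$.

As $\gamma$ is not first in $Q_j$, it is not the moved resource. Among the resources of $B_1,\dots,B_{c-1}$, the order $Q_j$ therefore ranks the $j$-early ones above $\gamma$ and the $j$-late ones below $\gamma$. So $x$ is $j$-early and $\beta$ is $j$-late.

*Claim 2: $\beta\in B_b$, and either $\ell\ge c$ or $\ell<b$.*

The resource $\beta$ is the top of $Q_\ell$ in $Z\setminus\{\gamma\}$, and this set does not contain the moved resource of $Q_\ell$. If $\ell\ge c$, then $Q_\ell$ lists this set by decreasing block, so $\beta\in B_b$.

Suppose that $\ell<c$. If $\gamma$ is the moved resource of $Q_\ell$, then $\ell=1$, and $\beta$ is $\ell$-late by Claim 1. If it is not, then $\beta$ is $\ell$-late because it is ranked below $\gamma$. In both cases all of $Z\setminus\{\gamma\}$ is $\ell$-late, and is again listed by decreasing block. Hence $\beta\in B_b$ and $\ell<\mathrm{row}(\beta)\le b$.

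We now define the mediator. Put $t=\ell$ if $\ell\ge c$, and $t=k+1$ otherwise. We have $(\beta,t)\ne(e_b,b+1)$, because $b<k$ and $Q_{b+1}$ ranks $e_b$ first. Let $h$ be the resource given by Lemma 4 for $\beta$, $t$ and $r'=\mathrm{row}(x)$. It is not the moved resource of any order.

The order $Q_\ell$ ranks $h$ above $\beta$. This follows from Lemma 4 if $\ell\ge c$, and from comparing rows if $\ell<b$. Since $\beta$ is second in $Z$ and $h\ne\gamma$, we get $h\notin Z$. Moreover, $h$ is $j$-early and lies in $B_b$, so $Q_j$ ranks $h$ above $\gamma$.

*Claim 3: $h\in\mathrm{cl}(Z)$.*

For each $i$, we find an element of $Z$ that $Q_i$ ranks above $h$.

- If $i\ge c$, take $\gamma$.
- If $b\le i<c$, take $\beta$. Lemma 4 applies because $i<t$.
- If $i<\mathrm{row}(x)$, take $\gamma$, since $h$ is $i$-late.
- If $\mathrm{row}(x)\le i<b$, take $x$. Both $x$ and $h$ are $i$-early, so $x$ is above $h$ if its block is smaller than $b$. Suppose instead that $x\in B_b$. The order $Q_\ell$ ranks $h$ above $\beta$ and $\beta$ above $x$. As $\mathrm{row}(x)<\mathrm{row}(\beta)$, this excludes $\ell<b$, so $\ell\ge c$. Since $h$ and $x$ share a row, $h$ has the smaller shift. Hence $Q_i$ ranks $x$ above $h$.

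By Claim 3, and because $h\notin Z$, the resource $h$ is below $x$ in $Q_j$ and below $\gamma$ in $Q_\ell$. It therefore lies in the gaps of both steps $(x,\gamma)$ and $(\gamma,\beta)$, and it is a mediator. ∎

## 7 Conclusion

We have characterized the domains of strict preferences on which swap dynamics always reach a Pareto-optimal allocation: they are those in which every twisted ring has a mediator. Two forbidden configurations suffice for minimally rich domains, and one suffices for connected domains. In general, rings of every length have to be considered.

Two questions remain open. The first is computational. A ring with no mediator can be verified in polynomial time, so deciding whether an explicitly listed domain is swap-efficient is in coNP. We do not know whether this problem is in P for arbitrary domains. The second is whether a similar characterization holds when agents may be indifferent between resources.

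## References

Ballester MA, Haeringer G (2011) A characterization of the single-peaked domain. *Social Choice and Welfare* 36.

Beynier A, Maudet N, Rey S, Shams P (2021) Swap dynamics in single-peaked housing markets. *Autonomous Agents and Multi-Agent Systems* 35(2), article 20. arXiv:1906.10250.

Brandt F, Wilczynski A (2024) On the convergence of swap dynamics to Pareto-optimal matchings. *Journal of Artificial Intelligence Research* 80:1063–1098.

Damamme A, Beynier A, Chevaleyre Y, Maudet N (2015) The power of swap deals in distributed resource allocation. *Proceedings of AAMAS 2015*.

Danilov VI, Karzanov AV, Koshevoy GA (2012) Condorcet domains of tiling type. *Discrete Applied Mathematics* 160.

Demeulemeester T, Klaus B (2025) Pairwise efficiency and monotonicity imply Pareto efficiency in (probabilistic) object allocation. arXiv:2508.05340.

Edelman PH, Jamison RE (1985) The theory of convex geometries. *Geometriae Dedicata* 19.

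Ekici Ö (2024) Pair-efficient reallocation of indivisible objects. *Theoretical Economics* 19(2):551–564.

Fishburn PC (1997) Acyclic sets of linear orders. *Social Choice and Welfare* 14.

Goel S, Tamura Y (2026) TTC domains. arXiv:2501.15422, version of November 2026.

Inada K (1964) A note on the simple majority decision rule. *Econometrica* 32.

Li G (2025) Equivalence of connected and peak-pit maximal Condorcet domains. arXiv:2505.19520.

Mandal P (2025) Efficient reallocation of indivisible resources: Pair-efficiency versus Pareto-efficiency. Preprint.

Puppe C (2018) The single-peaked domain revisited: A simple global characterization. *Journal of Economic Theory* 176.

Sen AK (1966) A possibility theorem on majority decisions. *Econometrica* 34.

Shapley L, Scarf H (1974) On cores and indivisibility. *Journal of Mathematical Economics* 1(1):23–37.
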